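\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,lmodern}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Fragmentation of Equilibrium Stopping Regions When Smooth Pasting Fails: A Real Option with Frequent Decision Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Wei and Zhou showed that a real option on a driftless geometric Brownian motion, under weighted discounting, has no pure stationary equilibrium when the smooth pasting threshold $x_*$ lies below a critical level $\bar x$. We ask what the agent does if her decisions are spaced $\delta$ apart. Assuming that the weighting distribution has finite moments of orders $-1$ and $3$, we prove that a pure stationary equilibrium then exists, and that the same inequality governs its shape for small $\delta$. If $x_*>\bar x$, every such equilibrium is a threshold rule. If $x_*<\bar x$, every such equilibrium stops on a union of separate intervals, whose number lies between constant multiples of $\delta^{-2/3}$ and $(\delta^{-1}\log\delta^{-1})^{2/3}$. These intervals appear throughout $(x_*,\bar x)$, where the chance of stopping at the next date is of order $\delta$. The pure equilibria thus have no pure limit: they oscillate in the state ever more finely and imitate randomization.
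\end{abstract}

\section{Introduction}

An agent who discounts non-exponentially disagrees with her later selves about when to stop. Following \cite{Strotz}, one describes her behavior by an equilibrium of the game among these selves. In continuous time, the usual definition lets each self deviate during a period of length $\epsilon$ and imposes a first-order condition as $\epsilon\to0$. \cite{TWZ} applied this definition to a real option in which the agent pays a running cost $X_t$, a driftless geometric Brownian motion, until she stops at a cost $K$. Her discount function is a weighted discount function (WDF), that is, an average of exponentials. The smooth pasting (SP) principle gives an explicit threshold $x_*$. Let $\bar x$ be $K$ times the average discount rate. They proved that stopping at $x_*$ is an equilibrium if $x_*\ge\bar x$, and that no stationary pure rule is an equilibrium if $x_*<\bar x$.

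This paper asks what happens \emph{before} the limit is taken. We keep the state process, the costs, the discount function and the pure stationary rules, and let each self control a period of fixed length $\delta$. We assume that the weighting distribution has finite moments of orders $-1$ and $3$. There are two main contributions. First, an equilibrium always exists, and for small $\delta$ the inequality of \cite{TWZ} decides whether its stopping region is a half-line or a union of many intervals. Second, we determine the number of these intervals up to a logarithmic factor.

To describe the first contribution, suppose $x_*>\bar x$. Then for small $\delta$ every equilibrium is a threshold rule, and the thresholds converge to $x_*$. If instead $x_*<\bar x$, every equilibrium alternates between stopping and continuing all through $(x_*,\bar x)$. The agent abandons the project at some level of the running cost, yet keeps it at a slightly higher one. This happens although all the data of the problem are monotone. It happens for every non-exponential WDF in our class once the volatility is low enough.

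As for the second contribution, the state moves by about $\delta^{1/2}$ between two dates, so one might expect about $\delta^{-1/2}$ intervals. Their number is in fact at least $c\delta^{-2/3}$ and at most $C(\delta^{-1}\log\delta^{-1})^{2/3}$. The pattern is therefore much finer than one step of the state. Inside $(x_*,\bar x)$ the probability of landing on it at the next date is of order $\delta$, as it would be for an agent who stops at random at a finite rate.

Several earlier studies are close to ours. \cite{BCL} restore existence in the continuous-time real option, for two-point weighting distributions, by allowing randomized stopping. Our agent never randomizes, and our weighting distribution is general. When a nonnegative reward is maximized under decreasing impatience, pure equilibria are constructed by \cite{HZ} in discrete time, by \cite{BWZ23} for one-dimensional diffusions and by \cite{WZ} for multidimensional ones, and \cite{BWZ25} approximate equilibrium values by binomial trees. Those results do not cover the present cost minimization problem. I am not aware of an earlier result on the fragmentation of equilibrium stopping regions.

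The exponent has a precedent in information theory. Measured in steps of the state, the relevant range has length $A\asymp\delta^{-1/2}$, and $\delta^{-2/3}\asymp A^{4/3}$. The optimal input of a Gaussian channel with amplitude bound $A$ has finitely many atoms \citep{Smith}, and \cite{AM} argued that their number grows like $A^{4/3}$. \cite{FBD} prove a lower bound of this order. Finer asymptotics are the subject of two recent preprints \citep{P1,P2}, the second of which uses heat flow. I claim no priority for the exponent or for the use of heat flow in such counts. Our equilibria are not defined by an optimization problem, however, and we do not know them to be unique. We therefore prove two lemmas about an arbitrary function whose Gaussian average has the opposite sign, and use no result on channel capacity.

Section~\ref{sec:model} sets up the model and establishes existence. Section~\ref{sec:main} treats the exponential benchmark and then the two sides of the inequality. Section~\ref{sec:concl} concludes. The longer proofs are in Appendix~\ref{sec:app}.

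\section{The Model}\label{sec:model}

\subsection{Time preferences and the real option}

The discount function is a WDF in the sense of \cite{EWZ}: $h(t)=\int e^{-rt}\,dF(r)$, where $F$ is a probability distribution on $(0,\infty)$. Throughout the paper we assume
\begin{equation}\label{moments}
\int (r^{-1}+r^3)\,dF(r)<\infty .
\end{equation}
This covers the pseudo-exponential functions, for which $F$ has two atoms, and the generalized hyperbolic functions $(1+\gamma t)^{-p}$ with $p>1$. The state and the cost are
\[
dX_t=\sigma X_t\,dW_t,\qquad J(x;\tau)=\E_x\Big[\int_0^\tau h(t)X_t\,dt+h(\tau)K\Big],
\]
where $X_0=x>0$, $\sigma,K>0$ and $h(\infty)=0$. Let $\alpha(r)>1$ solve $\frac12\sigma^2\alpha(\alpha-1)=r$, and put
\[
\bar r=\int r\,dF,\qquad \bar x=\bar rK,\qquad x_*=K\,\frac{\int\alpha(r)\,dF}{\int r^{-1}(\alpha(r)-1)\,dF}.
\]
Starting from $x<y$, the cost of stopping when $X$ first reaches $y$ is
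\[
J_y(x)=\int\Big[\Big(K-\frac yr\Big)\Big(\frac xy\Big)^{\alpha(r)}+\frac xr\Big]dF .
\]
Differentiation shows that
\begin{equation}\label{slope}
J_y'(y-)\ \text{ has the sign of }\ x_*-y .
\end{equation}
Thus $x_*$ is the SP threshold. The existence condition in Section 3.3 of \cite{TWZ} is the inequality $x_*\ge\bar x$.

\subsection{Stopping rules and equilibria}

Fix $\delta\in(0,1]$. A stopping rule is a Borel function $u:(0,\infty)\to\{0,1\}$, and $\{u=1\}$ is its stopping region. Let $\tau_u$ be the first date $t\in\{0,\delta,2\delta,\dots\}$ with $u(X_t)=1$, and let $\tau_u^\delta$ be the first such date with $t\ge\delta$.

\begin{definition}
A stopping rule $\hat u$ is a $\delta$-equilibrium if
\[
J(x;\tau_{\hat u})\le\min\{K,\,J(x;\tau^\delta_{\hat u})\}\quad\text{for all }x>0 .
\]
\end{definition}

The two deviations, stopping now and waiting for one period, correspond to those of \cite{TWZ}. The running cost still accrues continuously.

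\subsection{Equilibrium characterization}

Write $P\phi(x)=\E_x[\phi(X_\delta)]$, and note that $P$ leaves affine functions unchanged. Put $\beta=e^{-r\delta}$, $\bar\beta=h(\delta)$ and $\eta=(1-\beta)/r$. For a rule $u$ let $q=1-u$, and define the gain from waiting by
\[
v(x;r)=K-\E_x\Big[\int_0^{\tau_u^\delta}e^{-rt}X_t\,dt+e^{-r\tau_u^\delta}K\Big],\qquad v(x)=\int v(x;r)\,dF .
\]
Then $-x/r\le v(x;r)\le K$, and the Markov property gives
\begin{equation}\label{rec}
v(\cdot\,;r)=\eta\,(rK-x)+\beta P\big(q\,v(\cdot\,;r)\big).
\end{equation}
The rule is a $\delta$-equilibrium if and only if $u=0$ on $\{v>0\}$ and $u=1$ on $\{v<0\}$, that is, $qv=v^+$. Since $v(x;r)$ increases with $r$, Chebyshev's covariance inequality yields
\begin{equation}\label{cheb}
\int e^{-rt}v(x;r)\,dF\le h(t)v(x),\qquad t\ge0 .
\end{equation}
Set
\[
a(x)=\int\eta\,(rK-x)\,dF,\qquad m(x)=\int(\bar\beta-\beta)\,v(x;r)\,dF,\qquad \ell=P(qm).
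\]
The affine function $a$ is the gain from a delay of exactly one period, and $a/\delta\to\bar x-x$ as $\delta\to0$. The function $m$ is nonnegative by \eqref{cheb}. It measures the disagreement between two consecutive selves. Integrating \eqref{rec}, we find that in equilibrium
\begin{equation}\label{bell}
v=a+\bar\beta Pv^+-\ell .
\end{equation}
This is a classical Bellman equation with an extra cost $\ell$, incurred when the next self continues.

\begin{theorem}\label{th:exist}
For every $\delta\in(0,1]$ a $\delta$-equilibrium exists. There are $0<x^-<x^+$, independent of $\delta$, such that in every $\delta$-equilibrium $v$ is real analytic, positive on $(0,x^-)$ and at most $-\delta$ on $[x^+,\infty)$.
\end{theorem}

The proof is in Appendix~\ref{app:exist}. It follows that $v$ has finitely many zeros and an odd number $2N-1$ of sign changes. Up to a finite set, the stopping region is then a union of $N=N(\hat u)$ disjoint closed intervals of positive length. We call these the \emph{stopping intervals}.

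\section{Threshold Rules and Fragmentation}\label{sec:main}

From now on, $c$ and $C$ are positive constants that may depend on $\sigma$, $K$, $F$ and on a fixed interval under discussion. They depend neither on $\delta$ nor on the equilibrium. The same applies to the bound implicit in ``for small $\delta$''.

\subsection{A time-consistent benchmark}

\begin{proposition}
If $h$ is exponential, then $N(\hat u)=1$ for every $\delta$-equilibrium.
\end{proposition}

\begin{proof}
Here $m=0$, so $v$ is the fixed point of $\phi\mapsto a+\bar\beta P\phi^+$. This map is a contraction for the norm $\sup|\phi|/(1+x)$, and it sends nonincreasing functions to strictly decreasing ones.
\end{proof}

In the rest of this section $F$ is not a point mass.

\subsection{When SP works}

\begin{theorem}\label{th:thr}
Suppose $x_*>\bar x$. For small $\delta$, the stopping region of every $\delta$-equilibrium is a half-line. Its endpoint tends to $x_*$ as $\delta\to0$, uniformly over equilibria.
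\end{theorem}

The benchmark argument does not apply, because $a-\ell$ need not be monotone. Appendix~\ref{app:thr} shows instead that $x^\lambda v(x)$ decreases on the relevant range when $\lambda$ is large.

\subsection{When SP fails}

\begin{theorem}\label{th:low}
Suppose $x_*<\bar x$, and let $I\subset(x_*,\bar x)$ be a compact interval of positive length. For small $\delta$, every $\delta$-equilibrium $\hat u$ has the following properties.
\begin{enumerate}
\item[(i)] At least $c\,\delta^{-2/3}$ stopping intervals lie in $I$.
\item[(ii)] $|v|\le\delta^3$ on $I$.
\item[(iii)] $c\,\delta\le\Prob_x(\hat u(X_\delta)=1)\le C\delta$ for $x\in I$. The Lebesgue measure of $I\cap\{\hat u=1\}$ also lies between $c\,\delta$ and $C\delta$.
\end{enumerate}
\end{theorem}

The exponent in (i) cannot be improved, as the next result shows. It holds whatever the order of $x_*$ and $\bar x$.

\begin{theorem}\label{th:up}
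For small $\delta$, every $\delta$-equilibrium satisfies $N(\hat u)\le C(\delta^{-1}\log\delta^{-1})^{2/3}$.
\end{theorem}

Up to logarithmic factors, then, the stopping intervals in $I$ have average spacing $\delta^{2/3}$ and average width $\delta^{5/3}$. The rules $\hat u$ converge in measure on $I$ to ``continue'', while the rate of stopping per unit of time stays bounded away from zero. This is the sense in which they have no pure limit.

The proofs are in Appendices~\ref{app:low} and~\ref{app:up}, but the mechanism is easy to describe. Equation \eqref{bell} can be written as $v=P\nu$ with $\nu=a+\bar\beta v^+-qm$. Where the next self stops, $\nu=a>0$: a short delay is attractive. Where she continues, she is almost indifferent, so the present self would rather have her stop, and it turns out that $\nu<0$. Hence $\nu$ and its Gaussian average $v$ have opposite signs on $I$. We show that this relation forces fast oscillation and also limits it.

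Fragmentation is not confined to unusual preferences.

\begin{proposition}
For every non-exponential WDF satisfying \eqref{moments}, we have $x_*<\bar x$ when $\sigma$ is small enough.
\end{proposition}

\begin{proof}
As $\sigma\to0$ we have $\sigma\alpha(r)\to\sqrt{2r}$, with $\sigma(\alpha(r)-1)\le\sqrt{2r}$. Hence $x_*$ tends to $K\int r^{1/2}dF/\int r^{-1/2}dF$. This is less than $\bar rK$, because $r$ and $r^{-1/2}$ have negative covariance under $F$.
\end{proof}

If $F$ has two atoms $r_1,r_2$, part (iii) of Theorem~\ref{th:low} can be made explicit. We show at the end of Appendix~\ref{app:low} that
\begin{equation}\label{hazard}
\lim_{\delta\to0}\frac{\Prob_x(\hat u(X_\delta)=1)}{\delta}=\frac{(r_1+r_2-\bar r)x-r_1r_2K}{\bar x-x},\qquad x_*<x<\bar x .
\end{equation}
For example, take $\sigma=0.2$ and equal weights. The rates $0.04$ and $0.12$ give $x_*=0.12K$ and $\bar x=0.08K$, so the agent uses a threshold for small $\delta$. The rates $0.04$ and $0.4$ give $x_*=0.2K$ and $\bar x=0.22K$, so her stopping region fragments.

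\section{Conclusions}\label{sec:concl}

Under \eqref{moments}, the real option of \cite{TWZ} has a pure stationary equilibrium whenever decisions are spaced $\delta\in(0,1]$ apart. If their inequality holds strictly, these equilibria are threshold rules for small $\delta$ and converge to the SP solution. If it fails, they have $\delta^{-2/3+o(1)}$ stopping intervals. A numerical method that searches only among threshold rules must then miss every exact equilibrium once $\delta$ is small.

Three questions remain open here: whether the logarithm in Theorem~\ref{th:up} is needed, what the stopping region looks like when $x_*=\bar x$, and whether the $\delta$-equilibrium is essentially unique.

\appendix
\section{Appendix: Proofs}\label{sec:app}

We write $Pq$ for the operator $\phi\mapsto P(q\phi)$, and $\Lg=\frac12\sigma^2x^2\partial_x^2$. Both $P$ and $\Lg$ are symmetric for $\langle\phi,\psi\rangle=\int\phi\psi\,x^{-2}dx$.

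\subsection{Proof of Theorem \ref{th:exist}}\label{app:exist}

We begin with two comparison lemmas. The first adapts a standard use of decreasing impatience; compare \cite{HZ}.

\begin{lemma}\label{l:cut}
Let $\hat u$ be a $\delta$-equilibrium with gain $v$, and let $u\le\hat u$ be a rule with gain $v^u$. Then $v\ge v^u$.
\end{lemma}

\begin{proof}
Put $q=1-u$ and $D_r=v(\cdot\,;r)-v^u(\cdot\,;r)$. Subtracting the two instances of \eqref{rec} and iterating gives
\[
D_r=\beta^n(Pq)^nD_r-\sum_{j<n}\beta^{j+1}(Pq)^jP\big((\hat u-u)\,v(\cdot\,;r)\big).
\]
Integrate against $F$. Each term of the sum becomes nonpositive by \eqref{cheb}, since $v\le0$ where $\hat u=1$. The first term is bounded by $\beta^n(K+x/r)$, so its integral tends to zero.
\end{proof}

\begin{lemma}\label{l:bar}
In a $\delta$-equilibrium, let $\psi\ge0$ be bounded, with $v\le\psi$ on $(0,y]$ and $a+P\psi\le\psi-\varepsilon$ on $[y,\infty)$, where $\varepsilon>0$. Then $v\le\psi-\varepsilon$ on $[y,\infty)$.
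\end{lemma}

\begin{proof}
Let $s=\sup(v-\psi)^+\le K$. By \eqref{bell}, $v\le\psi-\varepsilon+\bar\beta s$ on $[y,\infty)$. Hence $s\le\bar\beta s$, and $s=0$.
\end{proof}

To prove existence, allow $q$ to take values in $[0,1]$. Then \eqref{rec} is solved by
\[
v^q(\cdot\,;r)=\sum_{n\ge0}\beta^n(Pq)^n[\eta(rK-x)],\qquad (1-\beta)K-x/r\le v^q(x;r)\le K .
\]
Suppose that $q_j\to q$ weak$^*$ and that $\phi_j\to\phi$ pointwise with a common linear bound. Since $P$ has a density, $P(q_j\phi_j)\to P(q\phi)$ pointwise. By induction and dominated convergence, $v^{q_j}\to v^q$ pointwise. The correspondence
\[
q\mapsto\Big\{q':\int\big((v^q)^+-q'v^q\big)e^{-x}dx=0\Big\}
\]
therefore has a closed graph and nonempty convex values on a weak$^*$ compact, metrizable, convex set. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $q$. The function $v^q$ is $P$ applied to a function of linear growth, so it is real analytic. It is positive near $0$, so its zeros are isolated. Thus $q=\mathbf 1_{\{v^q>0\}}$ almost everywhere, and $\mathbf 1_{\{v^q\le0\}}$ is a $\delta$-equilibrium.

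In any $\delta$-equilibrium $v$ is analytic for the same reason. Lemma~\ref{l:cut} with $u=0$ gives
\begin{equation}\label{never}
v(x)\ge K(1-x/x^-),\qquad x^-:=K\Big/\!\int r^{-1}dF .
\end{equation}
Finally, $a\le\delta(\bar x-h(1)x)$. Define $y$ by $h(1)y=\bar x+4\sigma^2K+1$, and let $\psi=K((2-x/y)^+)^2$. Then $\Lg\psi\le4\sigma^2K$, so $P\psi\le\psi+4\sigma^2K\delta$. Lemma~\ref{l:bar} applies with $\varepsilon=\delta$, and we take $x^+=2y$. \qed

\subsection{Estimates that are uniform in $\delta$}

From here on $F$ is not a point mass, $\hat u$ is a $\delta$-equilibrium, $q=1-\hat u$ and $\tau=\tau^\delta_{\hat u}$. Put $g=m-\ell$. By \eqref{bell},
\begin{equation}\label{nu}
v=P\nu,\qquad \nu=\begin{cases}a&\text{on }\{v<0\},\\ \nu_1&\text{on }\{v>0\},\end{cases}
\end{equation}
where
\begin{equation}\label{nu1}
\nu_1:=a+\bar\beta v-m=-g+(1+\bar\beta)v-\bar\beta Pv^+ .
\end{equation}
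The next lemma is a form of the renewal representation of moment sequences due to \cite{Kaluza}.

\begin{lemma}\label{l:g}
We have $|v|\le C(1+x)$, $m+\ell+v^-+|\nu-v|\le C\delta(1+x)$ and $|g|\le C\delta^2(1+x)$. There are numbers $k_n\downarrow0$, with $k_0\le C\delta^2$ and $\sum_{n\ge0}k_n\le\bar r\delta$, such that for small $\delta$,
\begin{equation}\label{glow}
g\ge c\,\delta^2-k_0Pv^++\sum_{n\ge1}(k_{n-1}-k_n)(Pq)^nPv^+\quad\text{on }[x^-/2,2x^+].
\end{equation}
\end{lemma}

\begin{proof}
If $n\ge1$ and $\tau>n\delta$, then $X_{n\delta}<x^+$. Hence
\[
\E_x\int_0^\tau X_t\,dt\le\delta x+\delta\sqrt{x^+}\sum_{n\ge1}\E_x\sqrt{X_{n\delta}}\le C(1+x),
\]
and $|v(x;r)|\le C(1+x)$ uniformly in $r$. This bounds $v$, $m$ and $\ell$. The bounds on $v^-$ and $\nu-v$ follow from \eqref{bell} and $\nu=a+\bar\beta v^+-qm$.

Work in $L^2(F)$, with inner product $(\cdot,\cdot)$. Let $\Pi$ be the projection onto functions of mean zero, let $B=\Pi\beta\Pi$, and let $e=\beta-\bar\beta$. Then $0\le B\le1$ and $1$ is not an eigenvalue of $B$, so $B^ne\to0$. Put $v^\perp(x)=-\Pi v(x;\cdot)$. Then $m=(e,v^\perp)$, and \eqref{rec} gives
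\begin{equation}\label{perp}
v^\perp=(K-Pv^+)\,e+x\,\Pi\eta+B\,P(qv^\perp).
\end{equation}
Iterating, $m=\sum_{n\ge0}(Pq)^n[k_n(K-Pv^+)+j_nx]$, where $k_n=(e,B^ne)$ and $j_n=(e,B^n\Pi\eta)$. By the spectral theorem, $k_n\downarrow0$ and
\[
|j_0|+\sum_{n\ge1}|j_{n-1}-j_n|\le2\|e\|\,\|\Pi\eta\|\le C\delta^3 .
\]
Subtract $P(qm)$ from $m$ and use $(Pq)^n1=\Prob_x(\tau>n\delta)$. With $k_\infty=0$, the result is
\[
g=K\,\E_x[k_{\tau/\delta-1}]-k_0Pv^++\sum_{n\ge1}(k_{n-1}-k_n)(Pq)^nPv^++O(\delta^3x).
\]
The ratio $k_0/\delta^2$ is bounded and tends to the variance of $F$. This bounds $|g|$. Also $k_0-k_1=\int(1-\beta)e^2\,dF\le C\delta^3$ by \eqref{moments}. For small $\delta$, Jensen's inequality therefore gives $k_n\ge k_0(k_1/k_0)^n\ge c\delta^2$ whenever $n\delta\le2$. For $x\ge x^-/2$ we have $\Prob_x(\tau\le2)\ge\Prob_x(X_{\delta\lceil1/\delta\rceil}\ge x^+)\ge c$. This proves \eqref{glow}.

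Finally, let $f=\sum_{j<n}B^je$, so that $(1-B)f=e-B^ne$. Then
\[
0\le\big(1+f,(1-\beta)(1+f)\big)=1-\bar\beta-(e,f)-(f,B^ne).
\]
Hence $\sum_{j<n}k_j=(e,f)\le1-\bar\beta\le\bar r\delta$.
\end{proof}

\begin{lemma}\label{l:reg}
We have $|xv'|\le C(1+x)$ and $|x\ell'|\le C\delta(1+x)$. Along any sequence $\delta\to0$, the functions $v$ are precompact in $C^1_{\rm loc}(0,\infty)$.
\end{lemma}

\begin{proof}
Both $\phi=v$ and $\phi=\ell/\delta$ solve $\phi=P\phi+\delta P\psi$, with $\psi=(\nu-v)/\delta$ and $\psi=(g-\hat um)/\delta^2$ respectively. In both cases $|\phi|+\psi^+\le C(1+x)$, and
\begin{equation}\label{iter}
\phi=P^n\phi+\delta\sum_{j=1}^nP^j\psi .
\end{equation}
Let $p_t$ be the density of $\log(X_t/X_0)$, and take $n=\lceil1/\delta\rceil$. For $t\le2$ we have $\int|p_t'(y)|(1+e^y)\,dy\le Ct^{-1/2}$. This bounds the contributions of $P^n\phi$ and $\psi^+$ to $x\phi'$.

For $\psi^-$, use the estimate
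\[
|p_t'(y)|\le C\big(|y|t^{-3/2}e^{-y^2/(10\sigma^2t)}+t^{-1/2}\big)e^{-y^2/(6\sigma^2)},\qquad t\le2 .
\]
It gives
\[
\delta\sum_{j=1}^n|p'_{j\delta}(y)|\le Ce^{-y^2/(6\sigma^2)}\le C\delta\sum_{j=1}^{5n}p_{j\delta}(y).
\]
The contribution of $\psi^-$ is thus at most $C\delta\sum_{j\le5n}P^j\psi^-$. This is at most $C(1+x)$ by \eqref{iter} with $5n$ in place of $n$.

For $\phi=v$ we also have $|\psi|\le C(1+x)$. Hence $|x(v-P^nv)'|\le C\sqrt{n\delta}\,(1+x)$ for all $n\le1/\delta$. The functions $(P^nv)'$ are locally equicontinuous when $n\delta$ is bounded below, and precompactness follows.
\end{proof}

\begin{lemma}\label{l:lim}
Every sequence of equilibria with $\delta\to0$ has a subsequence along which $v\to\bar v$ in $C^1_{\rm loc}$. The limit is positive on some $(0,b)$ and zero on $[b,\infty)$, where
\[
b\le x_*\le\max(b,\bar x).
\]
For each $y>\max(b,\bar x)$, eventually $v<0$ on $[y,\infty)$.
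\end{lemma}

\begin{proof}
By Lemmas~\ref{l:g} and~\ref{l:reg}, we may assume that $v\to\bar v\ge0$, that $\ell/\delta\to M$ locally uniformly, and that $g/\delta^2\to\bar g$ locally weak$^*$. The limit $\bar v$ is positive on $(0,x^-)$ and zero on $[x^+,\infty)$. On compact subsets of $\{\bar v>0\}$ we eventually have $\hat u=0$. Pass to the limit, in the sense of distributions, in \eqref{bell} and in $\ell=P\ell+P(g-\hat um)$. On $\{\bar v>0\}$ this gives
\[
\Lg\bar v=Y:=\bar r\bar v+M+x-\bar x,\qquad \Lg M=-\bar g,\qquad\text{and so}\quad \Lg Y=\bar rY-\bar g .
\]

\emph{Step 1: the set $\{\bar v>0\}$ is an interval.} Suppose it has a component $(y_1,y_2)\subset[x^-,x^+]$. At both ends $\bar v=\bar v'=0$, so $Y\ge0$ there. Let $\phi>0$ be the principal Dirichlet eigenfunction on $(y_1,y_2)$, with $\Lg\phi=-p\phi$, extended by zero. Integration by parts gives
\[
\langle\phi,Y\rangle=-p\langle\phi,\bar v\rangle,\qquad \langle\phi,\Lg Y\rangle\ge-p\langle\phi,Y\rangle\ge0 .
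\]
Therefore
\begin{equation}\label{gap}
\langle\phi,\bar g\rangle\le-\bar rp\,\langle\phi,\bar v\rangle .
\end{equation}
Now let $\phi_0$ and $p_0$ be the corresponding objects for a slightly smaller interval. Eventually $q=1$ on the support of $\phi_0$, and so $qP\phi_0\ge s\phi_0$ with $s=e^{-p_0\delta}$. By symmetry, $\langle\phi_0,(Pq)^nPv^+\rangle\ge s^n\langle\phi_0,Pv^+\rangle$. Moreover,
\[
k_0-\sum_{n\ge1}(k_{n-1}-k_n)s^n=(1-s)\sum_{n\ge0}k_ns^n\le\bar rp_0\delta^2 .
\]
Thus \eqref{glow} yields $\langle\phi_0,\bar g\rangle\ge c\langle\phi_0,1\rangle-\bar rp_0\langle\phi_0,\bar v\rangle$. Letting the smaller interval increase to $(y_1,y_2)$ contradicts \eqref{gap}. Hence $\{\bar v>0\}=(0,b)$.

\emph{Step 2: $b\le x_*$.} Take $x<y<b$, and let $\theta$ be the first decision date with $X\ge y$. Eventually $\hat u=0$ on $(0,y]$. The strong Markov property and \eqref{cheb} give
\[
v(x)\le K-J(x;\theta)+\E_x[h(\theta)v^+(X_\theta);\theta<\infty].
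\]
As $\delta\to0$, $\theta$ converges almost surely to the hitting time of $y$. So $0\le\bar v(x)\le K-J_y(x)+\bar v(y)$. Letting $y\uparrow b$ gives $J_b\le K$ on $(0,b)$, and \eqref{slope} yields $b\le x_*$.

\emph{Step 3: $x_*\le b':=\max(b,\bar x)$.} Take $b'<y_0<y_1<y_2<y$ and
\[
\psi=K\Big(\frac{(y_1-x)^+}{y_1-y_0}\Big)^2+\varepsilon\big((y-x)^+\big)^2 .
\]
Eventually $v\le\psi$ on $(0,y_2]$. On $[y_2,\infty)$ we have $a\le-c\delta$ and $P\psi-\psi\le\delta(\varepsilon\sigma^2y^2+o(1))$. For small $\varepsilon$, Lemma~\ref{l:bar} shows that eventually $v<0$ on $[y,\infty)$. Lemma~\ref{l:cut} with $u=\mathbf 1_{[y,\infty)}$ then gives $\bar v\ge K-J_y$ on $(0,y)$. Let $y\downarrow b'$. Since $\bar v(b')=\bar v'(b')=0$, we get $J_{b'}'(b'-)\le0$. By \eqref{slope}, $x_*\le b'$.
\end{proof}

\subsection{Proof of Theorem \ref{th:thr}}\label{app:thr}

It suffices to argue along a subsequence as in Lemma~\ref{l:lim}. Since $x_*>\bar x$, we have $b=x_*$. Fix $y_1\in(\bar x,x_*)$ and put $f=a-\ell$. On $[y_1,\infty)$ we have $f\le-c\delta(1+x)$ and $|xf'|\le C\delta(1+x)$. So there is $\lambda>0$, independent of $\delta$, with $xf'+\lambda f\le-\delta$ on $[y_1,\infty)$. The operator $x\partial_x$ commutes with $P$. Hence, by \eqref{bell}, the function $D=xv'+\lambda v$ satisfies
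\[
D=xf'+\lambda f+\bar\beta P(qD),\qquad |qD|\le C .
\]
The function $x^\lambda\bar v$ is positive at $y_1$ and zero at $x_*$. Its derivative is therefore negative on some $[y_2,y_3]\subset(y_1,x_*)$, and eventually $D<0$ there. Let $s=\sup_{[y_3,\infty)}qD\ge0$. For $x\ge y_3$,
\[
D(x)\le-\delta+s+C\,\Prob_x(X_\delta<y_2)\le s-\delta/2 .
\]
This forces $s=0$, so $x^\lambda v$ is strictly decreasing on $[y_3,\infty)$. Eventually $v>0$ on $(0,y_3]$, so $v$ has exactly one zero. By Lemma~\ref{l:lim} this zero tends to $x_*$. \qed

\subsection{Proof of Theorem \ref{th:low}}\label{app:low}

Let $\gamma$ be the standard normal density and $\G f=\gamma*f$. Change variables by $z=\log x/(\sigma\sqrt\delta)$ and $\tilde f(z)=x^{-1/2}f(x)$. Then
\[
\widetilde{Pf}=\omega\,\G\tilde f,\qquad\omega=e^{-\sigma^2\delta/8}.
\]
For $\theta\in(0,1]$ and a center $z_0$, put
\[
w=\frac1{\cosh\theta(z-z_0)},\qquad f_\pm=fwe^{\pm\theta(z-z_0)/2},\qquad \mu_\pm(\xi)=e^{\theta^2/8-\xi^2/2\pm i\theta\xi/2}.
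\]
With the unitary Fourier transform, real functions $f,\phi\in L^2(w\,dz)$ satisfy
\begin{equation}\label{four}
\int wf\phi=\frac12\sum_\pm\int\overline{\widehat{f_\pm}}\,\widehat{\phi_\pm},\qquad
\int wf\,\G\phi=\frac12\sum_\pm\int\mu_\pm\,\overline{\widehat{f_\pm}}\,\widehat{\phi_\pm}.
\end{equation}
Indeed, the average over the two signs of $f_\pm(z)\phi_\pm(y)e^{\mp\theta(z-y)/2}$ is $w(z)f(z)\phi(y)$, and convolution with $\gamma(z)e^{\mp\theta z/2}$ has multiplier $\mu_\pm$.

\begin{lemma}\label{l:flat}
If $I\subset(x_*,\bar x)$ is a compact interval, then $|v|\le\delta^3$ on $I$ for small $\delta$.
\end{lemma}

\begin{proof}
Take a slightly larger compact interval $I'\subset(x_*,\bar x)$. By Lemma~\ref{l:lim}, $v\to0$ on a neighborhood of $I'$, uniformly over equilibria. By \eqref{glow}, both $a$ and $g$ are then at least $c\delta^2$ on $I'$.

Let $\theta=\lambda\sqrt\delta\le1$, where $\lambda\ge2\sigma$ and $\kappa:=2\theta^2\ge1-\bar\beta$. Write $p=v^+$. By \eqref{nu}, \eqref{nu1} and $p^2=pv$,
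\begin{equation}\label{quad}
\nu P\nu-(1+\bar\beta+\kappa)\,pP\nu+\bar\beta\,pPp+\kappa p^2=-av^--gv^+ .
\end{equation}
Integrate against $x^{-1}w\,dz$ and apply \eqref{four}. Fix a sign, put $\mu=\omega\mu_\pm$, and let $S$ and $S+T$ be the Fourier transforms of $\tilde p_\pm$ and $\tilde\nu_\pm$. The real part of the integrand coming from the left side of \eqref{quad} is
\[
Q=\re\mu\,|T|^2+\kappa(1-\re\mu)|S|^2+\re\big[\big((1-\bar\beta-\kappa)\mu-2i\im\mu\big)T\overline S\big].
\]
If $|\theta\xi|\le2$, then $\re\mu\ge|\mu|/2$, and the coefficient of $T\overline S$ has modulus at most $(\kappa+\theta|\xi|)|\mu|$. Minimizing over $T$ gives
\[
Q\ge\big[\kappa-\kappa|\mu|(1+\xi^2/2)-\kappa^2|\mu|\big]|S|^2\ge-5\theta^4|S|^2 ,
\]
because $|\mu|(1+\xi^2/2)\le e^{\theta^2/8}$. If $|\theta\xi|>2$, then $Q\ge-Ce^{-2/\theta^2}(|S|^2+|T|^2)$. In terms of the measure $d\varpi=w\,x^{-2}dx$, and for a center corresponding to a point $x_0\in I'$, we obtain
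\begin{equation}\label{cacc}
\delta^{-2}\int(av^-+gv^+)\,d\varpi\le5\lambda^4\int(v^+)^2\,d\varpi+C\delta^{-2}e^{-2/\theta^2}.
\end{equation}

We claim that the following holds when $\varepsilon_0$ and $\delta$ are small and $\delta^3\le\varepsilon\le\varepsilon_0$. If the interval $I_0=\{|\log(x/x_0)|\le\varepsilon^{1/8}\}$ lies in $I'$ and $|v|\le\varepsilon$ on $I_0$, then $|v(x_0)|\le\varepsilon/2$.

To see this, take $\lambda=\varepsilon^{-1/7}$, so that $\theta\le\delta^{1/14}$. Off $I_0$ use the bounds $|av^-|+|gv^+|\le C\delta^2(1+x)^2$ and $v^+\le K$. Then \eqref{cacc} gives
\[
(c-5\varepsilon^{3/7})\int_{I_0}|v|\,d\varpi\le C\varepsilon^{-4/7}\exp(-c\varepsilon^{-1/56})+C\delta^{-2}\exp(-2\delta^{-1/7})\le\varepsilon^3 .
\]
If $|v(x_0)|>\varepsilon/2$, the Lipschitz bound of Lemma~\ref{l:reg} makes the integral at least $c\varepsilon^2$. This is a contradiction, and the claim follows.

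Choose $\varepsilon_0$ so small that $\sum_{j\ge0}(2^{-j}\varepsilon_0)^{1/8}$ is less than the logarithmic distance from $I$ to the complement of $I'$. For small $\delta$ we have $|v|\le\varepsilon_0$ on $I'$. Apply the claim with $\varepsilon=2^{-j}\varepsilon_0$, on shrinking intervals, until $\varepsilon<\delta^3$.
\end{proof}

In the next lemma and in Appendix~\ref{app:up}, ``piecewise continuous'' means continuous apart from a locally finite set of jumps, and the values at those jumps are ignored.

\begin{lemma}\label{l:low}
Let $I$ be an interval of length $A$, and let $\nu$ be piecewise continuous with $|\nu(z)|\le e^{\dist(z,I)}$ on $\mathbb R$. Suppose that $\nu\,\G\nu\le0$ and $|\nu|\ge A^{-5}$ on $I$. If $A$ exceeds an absolute constant, then $\nu$ changes sign at least $cA^{4/3}$ times in $I$, with $c>0$ absolute.
\end{lemma}

\begin{proof}
Put $\rho=A^{1/3}$ and $\theta=1/\rho$. Take $z_0$ in the middle half of $I$, and translate so that $z_0=0$. It suffices to find $c\rho^2$ sign changes in $(-\rho,\rho)$, since there are at least $cA/\rho$ disjoint windows of this kind.

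Let $f=\nu\mathbf 1_I$. For $|z|\le A/8$ we have $|\G f-\G\nu|\le Ce^{-cA^2}$, and for $|z|>A/8$ we have $w\le2e^{-\rho^2/8}$. Hence $\int wf\,\G f\le Ce^{-c\rho^2}$. In \eqref{four} we have $\re\mu_\pm\ge\frac12e^{-\xi^2/2}$ for $|\xi|\le2\rho$, and the other frequencies contribute $O(Ae^{-2\rho^2})$. Therefore
\[
\varepsilon^2:=\int e^{-\xi^2/2}\,|\widehat{f_+}|^2\,d\xi\le Ce^{-c\rho^2}.
\]
Let $H_j$ be the Hermite polynomials, orthonormal in $L^2(\gamma)$. The transform of $H_j\gamma$ has modulus $|\xi|^j\gamma(\xi)/\sqrt{j!}$. The Cauchy--Schwarz inequality and $(2j-1)!!\le2^jj!$ give $|\int f_+H_j\gamma|\le2^{j/2}\varepsilon$.

We finish with the classical device of testing against a polynomial that has the same signs. Suppose $\nu$ has $n$ sign changes in $(-\rho,\rho)$. Choose a polynomial $R$ of degree $n$ with $R\nu\ge0$ there and $\|R\|_{L^2(\gamma)}=1$. Expanding $R$ in the $H_j$ gives $|\int f_+R\gamma|\le2^{(n+1)/2}\varepsilon$. Hypercontractivity \citep{Nelson} gives $\|R\|_{L^4(\gamma)}\le3^{n/2}$, so $\|R\|_{L^1(\gamma)}\ge3^{-n}$ by H\"older's inequality. Also $\int_{|z|>\rho}|R|\gamma\le2e^{-\rho^2/4}$. Since $|f_+|\le2$ everywhere and $|f_+|\ge A^{-5}/3$ on $(-\rho,\rho)$, we conclude that
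\[
3^{-n-1}A^{-5}\le2^{(n+1)/2}\varepsilon+Ce^{-\rho^2/4}.
\]
Thus $n\ge c\rho^2$.
\end{proof}

We now prove the theorem. Part (ii) is Lemma~\ref{l:flat}, which also holds on a neighborhood of $I$. By \eqref{nu}, \eqref{nu1} and \eqref{glow}, on $I$ we have $\nu\ge c\delta$ where $v<0$ and $\nu\le-c\delta^2$ where $v>0$. Lemma~\ref{l:low} applies to a constant multiple of $\tilde\nu$, with $A\asymp\delta^{-1/2}$. This gives (i).

Near $I$, equation \eqref{bell} shows that $\ell=a+O(\delta^3)$ and $m=a+g+O(\delta^3)\asymp\delta$. Hence
\begin{equation}\label{rate}
P(\hat um)=Pm-\ell=Pg+O(\delta^3)\asymp\delta^2 ,
\end{equation}
and so $P\hat u\asymp\delta$ on $I$. The statement on Lebesgue measure follows from $\langle P\mathbf 1_{I_1},\hat u\rangle=\langle\mathbf 1_{I_1},P\hat u\rangle$. Take $I_1=I$ for the upper bound, and the middle half of $I$ for the lower bound. This gives (iii). \qed

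If $F$ has two atoms, $B$ acts on functions of mean zero as the scalar $e^{-r_1\delta}+e^{-r_2\delta}-\bar\beta$. Then \eqref{perp} gives $g=k_0(K-Pv^+)+j_0x-(1-B)\ell$. The variance of $F$ is $(r_1+r_2-\bar r)\bar r-r_1r_2$. So $g/\delta^2\to(r_1+r_2-\bar r)x-r_1r_2K$ and $m/\delta\to\bar x-x$, locally uniformly on $(x_*,\bar x)$. Now \eqref{rate} yields \eqref{hazard}.

\subsection{Proof of Theorem \ref{th:up}}\label{app:up}

We start with a crude count, of the kind used for the Gaussian channel by \cite{DYPS}.

\begin{lemma}\label{l:jen}
If $|f(z)|\le e^{|z-z_0|}$ and $|\G f(z_0)|\ge e^{-L}$, with $L,R\ge1$, then $\G f$ has $O(R^2+L)$ zeros within distance $R$ of $z_0$.
\end{lemma}

\begin{proof}
For complex $\zeta$ we have $|\G f(z_0+\zeta)|\le2e^{(1+|\zeta|)^2/2}$. Apply Jensen's formula on the disc of radius $2R$.
\end{proof}

This suffices wherever $v$ is not extremely small. The next lemma handles the remaining stretches. Its notation is local.

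\begin{lemma}\label{l:up}
For each $C_0$ there are $C_1$ and $L_0$ with the following property. Let $L\ge L_0$, $L^5\le A\le e^L$ and $20L\le l\le A$. Let $\nu$ be piecewise continuous with $|\nu(z)|\le e^{\dist(z,[0,l])}$, and put $V=\G\nu$. Suppose that
\begin{enumerate}
\item[(a)] $|V(0)|\ge e^{-L}$ and $|V(l)|\ge e^{-L}$;
\item[(b)] $\nu V\le0$ and $|\nu|\ge e^{-L}$ on $[L,l-L]$;
\item[(c)] $\nu$ has at most $C_0L^2$ sign changes in $[-2L,2L]$.
\end{enumerate}
Then $V$ has at most $C_1(AL^2)^{1/3}\,l$ sign changes in $(0,l)$.
\end{lemma}

The idea is to run the heat equation from $\nu$ to $V$. By (b), the zeros occupy the same positions at the end as at the start. We compare their phase with that of an explicit solution whose zeros drift. The comparison is a form of Sturm's principle that the heat flow creates no zeros.

\begin{proof}
Choose a large absolute constant $H_0$, then a large $H$, and then $L_0$. The constants in $O(\cdot)$ may depend on $C_0$ and $H_0$, but not on $H$. Put
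\[
k=(HAL^2)^{1/3},\qquad b=k/A,\qquad s=H_0L^2/k,\qquad \Phi(z)=kz+bz^2/2 .
\]
Then $bk^2=HL^2$ and $k\ge L^{7/3}$, while $bk$ and $s$ tend to zero as $L\to\infty$. On $[-L,l+L]$ we have $\kappa:=\Phi'(z)\in[k/2,3k]$.

Let $n(z)$ be the number of sign changes of $V$ in $(0,z)$. We shall prove that $\pi n(l)\le3kl$. The lower semicontinuous function $\pi n-\Phi$ attains its minimum $\mu$ over $[0,l]$ at some $z_*$. By Lemma~\ref{l:jen}, $n(10L)=O(L^2)$. Hence $\mu\le-9kL$, and so $z_*\ge6L$. If $z_*\ge l-2L$, Lemma~\ref{l:jen} gives $\pi n(l)\le\Phi(z_*)+O(L^2)$, and we are done. Assume that $z_*<l-2L$.

By minimality, $[z_*-s,z_*)$ contains at most $ks$ sign changes. It therefore contains a point $z_2$ at distance at least $1/(4k)$ from every sign change. Put $z_1=z_2-2s$.

\medskip
\emph{Step 1: two curves without zeros.} Let $U(t,z)=\E\,\nu(z+\sqrt t\,G)$, where $G$ is standard normal. Then $U_t=U_{zz}/2$ and $U(1,\cdot)=V$. Put $\psi=\frac12e^{-L}e^{9(t-1)/2}\cosh3z$, and let $\pm$ be the sign of $V(0)$. The process $(\pm U-\psi)(1-t,W_t)$, $t<1$, is a uniformly integrable martingale with positive initial value. So it stays positive with positive probability. Along such a path $\psi<|U|=O(e^{|z|})$, which forces $|z|<L$.

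Argue likewise at $l$, and perturb the two paths. We obtain smooth curves $\zeta_0,\zeta_1$ on $(0,1]$ along which $U\ne0$. They satisfy $|\zeta_0|<L$ and $|\zeta_1-l|<L$, and they equal $0$ and $l$ near $t=1$.

\medskip
\emph{Step 2: a comparison solution.} On the closed upper half-plane define the bounded holomorphic function
\[
R(\zeta)=\exp\big\{10L\big[\tfrac\pi2+i\operatorname{Log}(\zeta-z_1-s+is)\big]\big\}.
\]
On the real line it is tiny to the left of $z_1$ and huge to the right of $z_2$. Let $\varphi(t,z)=\E[(e^{i\Phi}R)(z+\sqrt t\,G)]$, a complex solution of the heat equation. Shifting the contour of integration by $i\kappa t$ gives
\[
\varphi(t,z)=e^{i\Phi(z)-ib\kappa^2t^2/2-\kappa^2t/2}\,R(z+i\kappa t)\,\E Z,
\]
where
\[
Z=e^{ibtG^2/2-b\kappa t^{3/2}G}\,\frac{R(z+i\kappa t+\sqrt t\,G)}{R(z+i\kappa t)} .
\]
On the shifted line, $|R'/R|\le10L/(s+\kappa t)\le5L/\sqrt{s\kappa t}$. So for $t\le1$,
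\[
|\log Z|\le bG^2/2+(3bk+10/\sqrt{H_0})\,|G| ,
\]
and $\E Z$ is as close to $1$ as we wish. The formula for $\varphi_z$ is the same, with $Z$ multiplied by the value of $i\Phi'+R'/R$ on the shifted line. That factor is $i\kappa(1+O(b+b|G|+1/L))$. Thus on $[0,1]\times[-L,l+L]$ we have $\varphi\ne0$ and
\begin{equation}\label{wkb}
|\varphi_z/\varphi-i\kappa|\le\kappa/2,\qquad|\varphi|\asymp e^{-\kappa^2t/2}\,|R(z+i\kappa t)| .
\end{equation}
The argument of $R(\zeta)$ is $10L\log|\zeta-z_1-s+is|$, which is $O(L^2)$ here. Hence a continuous branch $\vartheta$ of $\arg\varphi$ satisfies
\begin{equation}\label{phase}
\vartheta(t,z)=\Phi(z)-b\kappa^2t^2/2+O(L^2).
\end{equation}

\medskip
\emph{Step 3: an orientation-preserving map.} Put $\chi=\im(\varphi_z/\varphi)>0$. Define a smooth complex function $\Lambda$ by
\[
\re(\Lambda\varphi)=U,\qquad\re(\Lambda\varphi_z)=U_z .
\]
By \eqref{wkb}, $|\Lambda\varphi|\asymp|U|+|U_z|/k$. Differentiating the first relation in $z$ shows that $\Lambda_z\varphi=iy$ with $y$ real. Differentiating the second in $z$ and the first in $t$ gives
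\[
2\re(\Lambda_t\varphi)=U_{zz}-\re(\Lambda\varphi_{zz})=\re(\Lambda_z\varphi_z)=-\chi y .
\]
The Jacobian of $\Lambda$ in the coordinates $(z,t)$ is therefore
\begin{equation}\label{jac}
\im(\overline{\Lambda_z}\Lambda_t)=\frac{\chi y^2}{2|\varphi|^2}\ge0 .
\end{equation}
The angle $\Theta=\arg(\Lambda\varphi)$ is a Pr\"ufer angle for $U$. It equals $\pi/2$ modulo $\pi$ exactly at the zeros of $U$, and it crosses these values upward as $z$ passes a simple zero from left to right. Along a horizontal segment with only simple zeros, it thus increases by $\pi$ times their number, up to an error of at most $\pi$. Along a curve on which $U\neq0$, it varies by less than $\pi$.

\medskip
\emph{Step 4: the domain.} Let $t_0=(kL)^{-2}$. By (b) and the choice of $z_2$, we have $U(t,z_2)\ne0$ for $t\le t_0$. We use the zero-number theorem of \cite{Angenent}: between two curves on which a solution of the heat equation does not vanish, its zeros at each positive time are finite in number, and they are all simple except at a discrete set of times. Choose nonexceptional times $t_1\in(0,t_0)$ near $0$ and $T\in(3/4,1)$ near $1$. They can be taken so that:
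\begin{enumerate}
\item[(d)] $|U|+|U_z|/k\ge e^{-L}/2$ on $\{t_1\}\times[2L,z_2]$;
\item[(e)] $U(t_1,\cdot)$ has at most $n(z_*)+O(L^2)$ zeros between $\zeta_0(t_1)$ and $z_2$;
\item[(f)] $\zeta_0(T)=0$, $\zeta_1(T)=l$, and $U(T,\cdot)$ has at least $n(z)-1$ zeros in $(0,z)$ for every $z\le l$.
\end{enumerate}
For (d), note that as $t\to0$, $|U|$ can be below $e^{-L}/2$ on $[2L,z_2]$ only within $O(\sqrt t)$ of a jump of $\nu$ across zero. There $|U_z|\to\infty$.

For (e), the martingale argument of Step 1 joins each interval of constant sign of $U(t_1,\cdot)$ to a continuity point at which $\nu$ has that sign, by a path on which $U$ keeps that sign. Paths of opposite signs cannot cross. Since $U\neq0$ on $\zeta_0$ and on $(0,t_1]\times\{z_2\}$, all but the first and the last path end in $[-L,z_2]$. Now use (b) and (c).

Statement (f) follows from continuity, because $V$ has finitely many sign changes in $[0,l]$.

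With $z$ drawn horizontally and $t$ vertically, let
\[
D=\{t_1\le t\le T,\ \zeta_0(t)\le z\le\zeta_1(t)\}\setminus\{t<t_0,\ z>z_2\}.
\]
Its lower boundary has a step at $z_2$. On $\{t_1\}\times[2L,z_1]$, formula \eqref{wkb} and $\kappa t_0=o(s)$ give $|\varphi|=O(e^{-2\pi L})$. So $|\Lambda|>2$ there, by (d). On $\{t_0\}\times[z_2,\zeta_1(t_0)]$ we have $1/|\varphi|=O(e^{-2\pi L})$ and $|U|+|U_z|/k=O(Le^L)$. So $|\Lambda|<1$ there. Let $\Sigma$ be the part of $\partial D$ between these two segments:
\[
\Sigma=(\{t_1\}\times[z_1,z_2])\cup([t_1,t_0]\times\{z_2\}).
\]

\medskip
\emph{Step 5: a level curve.} By Sard's theorem, choose $\varrho\in(1,2)$ that is a regular value of $|\Lambda|$ on $D$ and on each smooth piece of $\partial D$, and is not attained at a corner. Traverse $\partial D$ counterclockwise. Each arc of $\{|\Lambda|=\varrho\}$ joins a downcrossing of $\varrho$ to an upcrossing, and $\Sigma$ carries one more downcrossing than upcrossings. Hence some arc $\Gamma$ runs from a downcrossing $p_0\in\Sigma$ to a point $p_1\in\partial D\setminus\Sigma$. It has $\{|\Lambda|>\varrho\}$ on its left. By \eqref{jac}, $\arg\Lambda$ is nonincreasing along $\Gamma$.

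The function $\Lambda$ does not vanish on $\Sigma$, the bottom $t=t_1$, the left side, the top or the right side. Continue $\Theta$ along this boundary path, normalized to be $O(1)$ on the left side. The arc $\Gamma$, followed by the counterclockwise boundary arc from $p_1$ to $p_0$, is a positively oriented Jordan curve. By \eqref{jac}, the winding number of $\Lambda$ about $0$ along it is nonnegative. Since $\arg\Lambda$ does not increase along $\Gamma$, it follows that
\[
(\Theta-\vartheta)(p_1)\le(\Theta-\vartheta)(p_0).
\]
By (e), $\Theta(p_0)\le\pi n(z_*)+O(L^2)$. By \eqref{phase} and $ks=H_0L^2$, we have $\vartheta(p_0)\ge\Phi(z_*)-O(L^2)$. Therefore
\begin{equation}\label{key}
(\Theta-\vartheta)(p_1)\le\mu+O(L^2).
\end{equation}
Step 4 leaves three possibilities for $p_1$.

If $p_1$ is on the left side, or on the bottom with $z\le2L$, then $\Theta\ge-O(1)$ and $\vartheta\le4kL$ at $p_1$. This contradicts \eqref{key}, because $\mu\le-9kL$.

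If $p_1=(T,z)$ is on the top, then (f) and \eqref{phase} give
\[
(\Theta-\vartheta)(p_1)\ge\pi n(z)-\Phi(z)+HL^2/4-O(L^2)\ge\mu+HL^2/4-O(L^2).
\]
This contradicts \eqref{key} when $H$ is large.

So $p_1$ is on the right side, where $\Theta\ge\pi n(l)-O(1)$ by (f). Now \eqref{key} and \eqref{phase} give $\pi n(l)\le\Phi(l+L)+O(L^2)\le3kl$.
\end{proof}

We return to the equilibrium. Let $I$ be the $z$-interval corresponding to $[x^-/2,2x^+]$, let $A\asymp\delta^{-1/2}$ be its length, and let $L=20\log(1/\delta)$. By \eqref{rec}, the function $\nu_1=a+\int\beta v(\cdot\,;r)\,dF$ equals $P\nu_2$ for some $\nu_2$ with $|\nu_2|\le C(1+x)$. Fix $c_0>0$ such that, for small $\delta$, both $c_0|\tilde\nu|$ and $c_0|\tilde\nu_2|$ are at most $e^{\dist(z,I)}$. Put
\[
V=\G(c_0\tilde\nu)=c_0\,\omega^{-1}\tilde v,\qquad E=\{z\in I:|V(z)|\ge\delta^4\}.
\]
By Theorem~\ref{th:exist} and \eqref{never}, all zeros of $V$ lie in $I$, and both ends of $I$ lie in $E$. Call a component of $I\setminus E$ \emph{long} if its length is at least $20L$. Every point of $I$ outside the long components is within $10L$ of $E$. By Lemma~\ref{l:jen}, these points include only $O(AL)$ zeros of $V$.

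Translate a long component to $(0,l)$. We check the hypotheses of Lemma~\ref{l:up} for $c_0\tilde\nu$. Condition (a) holds because $\delta^4\ge e^{-L}$. On $[L/5,l-L/5]$ we have $|v|+Pv^+\le C\delta^4$. So \eqref{nu1} and \eqref{glow} give $\nu_1\le-c\delta^2$ there.

Let $\hat z$ correspond to the zero of $a$. On $I$, the function $a$ has the sign of $\hat z-z$, and $|a|\ge c\delta^{3/2}$ when $|z-\hat z|\ge1$. If $\hat z<l-L+1$, then $\nu\le-c\delta^2$ throughout $[l-L+2,l-L/5]$. That would give $V(l-L/2)\le-c\delta^2$, contrary to $|V|<\delta^4$. Hence $a\ge c\delta^{3/2}$ on $[L,l-L]$, and (b) follows from \eqref{nu}.

Every sign change of $\nu$ is a zero of $v$, $\nu_1$ or $a$. Lemma~\ref{l:jen}, applied to $V$ at $0$ and to $\G(c_0\tilde\nu_2)$ at $L$, gives (c) with an absolute constant $C_0$.

Summing over the long components, we obtain
\[
2N(\hat u)-1\le CAL+CA^{4/3}L^{2/3}\le C(\delta^{-1}\log\delta^{-1})^{2/3}.
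\]
This completes the proof. \qed

\end{document}
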